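# The price of dependence in small deviations of fractional Brownian motion with drift

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $y_t=B^H_t+\int_0^t a_s\,ds$ on $[0,1]$, where $B^H$ is a fractional Brownian motion with Hurst parameter $H\in(0,1)$. For an independent drift $a$, the ratio $\mathbb P(\|y\|_\infty\le\epsilon)/\mathbb P(\|B^H\|_\infty\le\epsilon)$ is at most one. We determine how large it can be, as $\epsilon\to0$, under arbitrary dependence. Over all drifts with $\|a\|_{L^p}\le M$, where $1<p\le\infty$ and $M>0$ are fixed, the logarithm of the largest ratio is asymptotic to $c_p\sqrt{\kappa_HM/H}\,\epsilon^{-(1+H)/(2H)}$. Here $\kappa_H$ is the small ball constant and $c_p$ is explicit. If $a$ is a fractional Brownian motion with parameter $H_2$, the best coupling gives a logarithm asymptotic to a constant times $\epsilon^{-(2H+3)/(H(2H_2+5))}$. Both results follow from a Steiner formula for the Gaussian measure of a small ball enlarged by a convex set. We also show that adapted bounded drifts gain a strictly smaller order than anticipating ones.

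## 1 Introduction

### 1.1 Background and motivation

Let $X=B^H$ be a fractional Brownian motion on $[0,1]$, and write $\|\cdot\|$ for the supremum norm. Li and Linde [10] proved that

$$\phi(\epsilon):=-\log\mathbb P(\|X\|\le\epsilon)\sim\kappa\,\epsilon^{-1/H},\qquad\epsilon\to0,\tag{1.1}$$

for some $\kappa=\kappa_H\in(0,\infty)$. Consider the process

$$y_t=X_t+\int_0^ta_s\,ds,\qquad t\in[0,1].$$

When $a$ is independent of $X$, Anderson's inequality [1] gives $\mathbb P(\|y\|\le\epsilon)\le\mathbb P(\|X\|\le\epsilon)$. Azmoodeh and Viitasaari [2] studied the dependent case, where this inequality is unavailable. For $H<1/2$ they obtained the bound $C_1\exp(-C_2\epsilon^{-1/H})$, both for bounded drifts and for a second fractional Brownian motion $a=B^{H_2}$ coupled with $X$ in any way. Their examples suggest a question: *by how much can Anderson's inequality fail when the drift depends on $X$?*

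The answer lies below the precision of (1.1), and the earlier results known to us do not reach it. Li [9] showed that a jointly Gaussian perturbation with a smaller small ball exponent leaves the constant in (1.1) unchanged. The bounds of Mishura and Shevchenko [15] and the general characterization of Mourtada [16] involve unspecified or non-sharp constants in the leading term. Deterministic trends are treated in [14]. For Brownian motion, Lifshits and Setterqvist [13] studied the energy that anticipating and adapted drifts need to keep a *typical* path in a strip. Our drifts are far too weak for that. Finally, a covering argument in the style of Kuelbs and Li [7] bounds the failure from above, but gives neither a lower bound nor a constant.

### 1.2 Main results and method

Throughout the paper,

$$n=\epsilon^{-1/H},\qquad\lambda=\frac{\kappa n}{2H\epsilon}.$$

For a compact convex set $F\subset C[0,1]$, put

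$$Q_\epsilon(F)=\frac{\mathbb P(\|X+f\|\le\epsilon\text{ for some }f\in F)}{\mathbb P(\|X\|\le\epsilon)}.$$

By compactness, a minimizer of $\|X+f\|$ over $F$ can be chosen measurably. Hence $Q_\epsilon(F)$ is the largest factor by which a random perturbation with values in $F$ can increase the small ball probability. We compare it with

$$\mathcal W(F)=1+\sum_{j\ge1}\frac1{j!}\int_{[0,1]^j}\operatorname{vol}_j\{(f(t_1),\dots,f(t_j)):f\in F\}\,dt.\tag{1.2}$$

Theorem 2.1 states that $Q_\epsilon(F/\lambda)\to\mathcal W(F)$ for every compact convex $F$ containing $0$. It also gives a logarithmic version for growing symmetric convex classes that satisfy a covering condition. For every $H\in(0,1)$, we then obtain the following results.

- For fixed $1<p\le\infty$ and $M>0$,
$$\log\sup_{\|a\|_{L^p}\le M}\frac{\mathbb P(\|y\|\le\epsilon)}{\mathbb P(\|X\|\le\epsilon)}\sim c_p\sqrt{\frac{\kappa M}H}\;\epsilon^{-\frac{1+H}{2H}},$$
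with an explicit $c_p$. In particular $c_\infty=1$ (Theorem 3.1).

- For every $H_2\in(0,1)$, with the supremum over all couplings of $X$ and $a=B^{H_2}$,
$$\log\sup\frac{\mathbb P(\|y\|\le\epsilon)}{\mathbb P(\|X\|\le\epsilon)}\sim C_{H,H_2}\,\epsilon^{-\frac{2H+3}{H(2H_2+5)}}.$$
The constant is expressed through $\kappa$ and a limit of determinant integrals (Theorem 3.2).

- For adapted drifts with $|a|\le M$, the logarithm of the ratio is at most $CM\epsilon^{-\max(1,1/(2H))}$ for small $\epsilon$ (Proposition 3.1). Thus the gain in the first result requires anticipation.

We use no expansion of $\phi$ beyond (1.1). Log-concavity converts first order estimates for nonconstant strips into an approximate translation rule for the maxima and minima of $X$ over short intervals. Averaging that rule, as in the classical proof of uniqueness of Haar measure, identifies their joint law near the boundary of the strip.

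### 1.3 Plan

Section 2 contains the Steiner formula and its proof. Section 3 treats the three kinds of drift above. Section 4 gives an application to the conditioned process.

## 2 Main results: a Steiner formula

### 2.1 Notation and tools

Let $U$ be the closed unit ball of $C[0,1]$. Let $\mathcal N(F,r)$ be the least number of balls of radius $r$, centered in $F$, that cover $F$. For $1<p\le\infty$, the set

$$\mathcal D_p(M)=\Big\{\int_0^{\cdot}a_s\,ds:\ \|a\|_{L^p[0,1]}\le M\Big\}$$

is compact, convex and symmetric. By Birman and Solomyak [3],

$$\log\mathcal N(\mathcal D_p(M),r)\le C_pM/r,\qquad r>0.\tag{2.1}$$

Let $\gamma$ be a centered Gaussian measure on $C[0,1]$, with Cameron–Martin norm $|\cdot|_\gamma$ and Cameron–Martin unit ball $\mathcal K_\gamma$. Put $\phi_\gamma(r)=-\log\gamma(rU)$. We use five standard facts.

- **(T1)** Log-concavity [4]: $\gamma(A'')\ge\gamma(A)^{1-t}\gamma(A')^t$ for $0<t<1$ and Borel sets with $A''\supset(1-t)A+tA'$.
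- **(T2)** Shifts [12]: $\gamma(h+A)\ge e^{-|h|_\gamma^2/2}\gamma(A)$ for symmetric Borel $A$.
- **(T3)** Correlation [17]: $\gamma(A\cap A')\ge\gamma(A)\gamma(A')$ for closed symmetric convex sets.
- **(T4)** Isoperimetry [12]: if $\rho\ge\sqrt{2\phi_\gamma(r)}$, then $1-\gamma(\rho\mathcal K_\gamma+rU)\le\exp\{-\frac12(\rho-\sqrt{2\phi_\gamma(r)})^2\}$.
- **(T5)** Entropy [7]: if $\phi_\gamma(r)=O(r^{-1/\beta})$ as $r\to0$, then $\log\mathcal N(\mathcal K_\gamma,r)\le Cr^{-1/(\beta+1/2)}$ for all $r>0$.

Denote the law of $X$ by $\mu$. Constants $C$ depend only on the Hurst parameters and on any displayed subscripts. Limits as $\epsilon\to0$ may be taken along any sequence.

By (T1), $\phi$ is convex. Together with (1.1), this gives, for small $\epsilon$,

$$\phi(\epsilon-\sigma)-\phi(\epsilon+\sigma)\le\frac{8\sigma}{\epsilon}\,\phi(\epsilon/4)\le C\lambda\sigma,\qquad0\le\sigma\le\epsilon/2.\tag{2.2}$$

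The spectral representation of $X$ shows that, if $h(0)=0$ and $h'\in C_c^\infty(\mathbb R)$, then the restriction of $h$ to $[0,1]$ satisfies

$$|h|_\mu^2\le C\int_{\mathbb R}|\xi|^{2H-1}|\widehat{h'}(\xi)|^2\,d\xi.\tag{2.3}$$

For a nonempty compact convex $K\subset\mathbb R^j$, let $K_S$ be its projection on the coordinates in $S\subset\{1,\dots,j\}$, and set $\operatorname{vol}(K_\emptyset)=1$. Adding one coordinate segment at a time gives the classical identity

$$\operatorname{vol}\Big(K+\prod_i[0,w_i]\Big)=\sum_S\operatorname{vol}(K_S)\prod_{i\notin S}w_i,\qquad w_i\ge0.\tag{2.4}$$

Sums of such projection volumes are the $\ell^1$ intrinsic volumes of [8], and (1.2) is a continuous analogue.

Definition (1.2) also makes sense for compact convex classes of step functions on a fixed partition. Let $F,F'$ be classes of either kind, and suppose that $F'$ is covered by $m$ translates of the uniform $\beta$-neighborhood of $F$. Inserting (2.4) with $w_i=2\beta$ into (1.2) gives

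$$\mathcal W(F')\le m\,e^{2\beta}\,\mathcal W(F).\tag{2.5}$$

### 2.2 Small balls enlarged by a convex set

**Theorem 2.1.** *Let $H\in(0,1)$.*

*(i) For every compact convex $F\subset C[0,1]$ containing $0$,*

$$\lim_{\epsilon\to0}Q_\epsilon(F/\lambda)=\mathcal W(F).$$

*(ii) Let $F_\epsilon\subset C[0,1]$ be compact, convex and symmetric. Let $k=k(\epsilon)\to\infty$ with $k=o(n)$, and fix $1<p\le\infty$. Assume that for every $\delta>0$ there is $L$ such that, for small $\epsilon$, the set $\lambda F_\epsilon$ is covered by at most $e^{\delta k}$ translates of $\mathcal D_p(Lk^2)$. Then*

$$\log Q_\epsilon(F_\epsilon)=\log\mathcal W(\lambda F_\epsilon)+o(k).$$

**Remark 2.1.** The Hurst parameter enters these formulas only through $\lambda$. The $j$-th term of (1.2) can be read as the contribution of paths that constrain the perturbation at $j$ different times.

We prove the theorem in Subsection 2.4, after studying step perturbations.

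### 2.3 Extremes near the boundary of the strip

Let $N=N(\epsilon)\ge1$ be an integer with $N=o(n)$. A constant $N$ is allowed. Put $J_i=[(i-1)/N,i/N]$ for $1\le i\le N$.

**Lemma 2.1.** *Uniformly in $b=(b_i^\pm)\in[-\frac14,\frac14]^{2N}$, with $\bar b_i=(b_i^++b_i^-)/2$,*

$$\log\mathbb P\Big(\max_{J_i}(\pm X)\le\epsilon(1+b_i^\pm)\text{ for all }i\text{ and both signs}\Big)\ge-\frac{\kappa n}N\sum_i(1+\bar b_i)^{-1/H}-o(n).$$

*Proof.* Fix $\delta\in(0,\frac14)$. Take a smooth $\chi$ with values in $[0,1]$, supported in $(0,1)$ and equal to $1$ on $[\delta,1-\delta]$. Set

$$h(t)=\epsilon\sum_i\frac{b_i^+-b_i^-}2\,\chi(Nt-i+1).$$

We have $\|h\|\le\epsilon/4$ and $\|h''\|\le C_\delta\epsilon N^2$. Since $|\xi|^{2H+1}\le N^{2H+1}(1+(\xi/N)^4)$, (2.3) gives

$$|h|_\mu^2\le C_\delta\epsilon^2N^{2H+1}=C_\delta N(N/n)^{2H}=o(n).$$

Split each $J_i$ into two end intervals of length $\delta/N$ and a middle interval. Put $r_I=\frac12$ for an end interval $I$, and $r_I=1+\bar b_i$ for the middle interval. The event in the lemma occurs if $|X-h|\le r_I\epsilon$ on each of these $3N$ intervals. Let $s_I$ be the left endpoint of $I$. By (T2), the triangle inequality and (T3), its probability is at least

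$$e^{-|h|_\mu^2/2}\ \mathbb P\Big(\max_I|X_{s_I}|\le\delta\epsilon\Big)\prod_I\mathbb P\Big(\max_{t\in I}|X_t-X_{s_I}|\le(r_I-\delta)\epsilon\Big).$$

The standard Gaussian measure $\gamma_m$ on $\mathbb R^m$ satisfies $\gamma_m(tA)\ge t^m\gamma_m(A)$ for $0<t\le1$, by a change of variables. The middle factor is therefore at least $\delta^{6N}e^{-\phi(\epsilon/\delta)}$.

By self-similarity and stationarity of increments, the factor indexed by $I$ equals $\exp\{-\phi((r_I-\delta)\epsilon|I|^{-H})\}$. Here $\epsilon|I|^{-H}\le(N/(\delta n))^H\to0$, so (1.1) applies uniformly. We obtain the asserted bound with an additional error $C\delta n$. Since $\delta$ is arbitrary, the lemma follows. ∎

Put $d=2N$ and $\eta=N/\lambda$. Define a random vector $Z\in\mathbb R^d$ and a finite measure $q$ by

$$Z_i^\pm=\frac{\max_{J_i}(\pm X)-\epsilon}\eta,\qquad q(A)=\frac{\mathbb P(Z\in A)}{\mathbb P(\|X\|\le\epsilon)}.$$

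Let $O=(-\infty,0]^d$, so that $q(O)=1$. Write $\Sigma u$ for the sum of the coordinates of $u$, and $\mathbf 1=(1,\dots,1)$. Call $A\subset\mathbb R^d$ *admissible* if it is closed, convex, contains $0$ and satisfies $A+O=A$.

**Lemma 2.2.** *There are $R\to\infty$, $\tau\to0$ and $\zeta=o(N)$ such that, for small $\epsilon$, every admissible $A$ and every $u\in[-R,R]^d$,*

$$e^{-\zeta}q(A)^{1-\tau}\le e^{-\Sigma u}q(A+u)\le e^{2\zeta}q(A)^{1/(1-\tau)}.\tag{2.6}$$

*Proof.* Note that $\eta/\epsilon=2HN/(\kappa n)\to0$. By Lemma 2.1, (1.1) and Taylor's formula, there is $\omega\to0$, which we may take at least $\eta/\epsilon$, such that

$$\log q(O+v)\ge\Sigma v-Cn|b|_\infty^2-\omega n\qquad\text{for }v=\epsilon b/\eta,\quad|b|_\infty\le\tfrac14.$$

Set $R=\omega^{-1/4}$ and $\tau=\omega^{-3/4}\eta/\epsilon\le\omega^{1/4}$. If $|u|_\infty\le R$ and $v=u/\tau$, then $|b|_\infty\le\omega^{1/2}$. Hence

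$$q(O+u/\tau)^\tau\ge e^{\Sigma u-\zeta},\qquad\zeta=C\omega^{1/4}N.\tag{2.7}$$

Each coordinate of $Z$ is a convex function of the path. Consequently $q$ inherits inequality (T1) whenever $A''+O=A''$. Apply it to the inclusions

$$(1-\tau)A+\tau\Big(O+\frac u\tau\Big)\subset A+u,\qquad(1-\tau)(A+u)+\tau\Big(O-\frac{(1-\tau)u}\tau\Big)\subset A.$$

Together with (2.7), they give the two inequalities in (2.6) as soon as $\tau\le\frac12$. ∎

For a compact convex $K\subset\mathbb R^N$ containing $0$, define

$$A_K=\{z:\text{ for some }x\in K,\ z_i^+\le x_i\le-z_i^-\text{ for all }i\},\qquad V(K)=\sum_S\operatorname{vol}(K_S).$$

The set $A_K$ is admissible. The event $Z\in A_K$ says that, for some $x\in K$, we have $|X-\eta x_i|\le\epsilon$ on every $J_i$.

**Proposition 2.1.** *Fix $r_0>0$. Uniformly over compact convex $K$ with $0\in K\subset[-r_0,r_0]^N$,*

$$\log q(A_K)=\log V(K)+o(N).$$

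*Proof.* Write $A=A_K$ and $r=\sqrt R$. Since $1\le V(K)\le(1+2r_0)^N$ and $\tau\to0$, it suffices to prove

$$q(A)^{1-\tau}\le e^{o(N)}V(K),\qquad q(A)^{1/(1-\tau)}\ge e^{-o(N)}V(K).\tag{2.8}$$

We integrate over $A$ in the coordinates $z^+$ and $w=-z^+-z^-$. In these coordinates $A$ is given by $w\ge0$ and $z^+\in K-\prod_i[0,w_i]$. The volume of its section at $w$ is therefore given by (2.4).

*Upper bound.* The function $\psi(v)=\log q(O+v)$ is concave, finite near $0$, and invariant under exchanging $v^+$ and $v^-$. It therefore has a supergradient $\nu$ at $0$ with $\nu_i^+=\nu_i^-=:\nu_i$. Thus

$$\psi(v)\le\langle\nu,v\rangle\qquad\text{for all }v\in\mathbb R^d.$$

The support of $\mu$ consists of all continuous functions vanishing at $0$. Hence $\psi$ is positive at each coordinate unit vector, and every $\nu_i$ is positive. Moreover, (2.6) for the set $O$ gives $\Sigma u-\zeta\le\langle\nu,u\rangle$ on $[-R,R]^d$, so

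$$R\,|\nu-\mathbf 1|_1\le\zeta.\tag{2.9}$$

Let $\tilde q$ and $\tilde A$ be the images of $q$ and $A$ under coordinatewise multiplication by $\nu$. Then

$$\tilde q(O+v)\le e^{\Sigma v}\qquad\text{for all }v.\tag{2.10}$$

For $u\in[0,R]^d$, let $u'=\min(u/\nu,R)$ coordinatewise. By (2.9), $\Sigma u-\Sigma u'\le\zeta$. Monotonicity and (2.6) now give

$$\tilde q(\tilde A+u)\ge q(A+u')\ge e^{\Sigma u-2\zeta}q(A)^{1-\tau}.$$

Multiply by $e^{-\Sigma u}$ and integrate over $u\in[0,R]^d$. Fubini's theorem yields

$$R^de^{-2\zeta}q(A)^{1-\tau}\le\int_{\tilde A}e^{\Sigma x}m(x)\,dx,\qquad m(x)=\int_{x+[0,R]^d}e^{-\Sigma z}\,\tilde q(dz).$$

Since $(1-e^{-r})^de^{-\Sigma z}=\int_{z+[0,r]^d}e^{-\Sigma v}\,dv$, (2.10) implies

$$(1-e^{-r})^d\,m(x)\le\int_{x+[0,R+r]^d}e^{-\Sigma v}\,\tilde q(O+v)\,dv\le(R+r)^d.$$

So $m(x)\le R^de^{o(N)}$, uniformly in $x$. Finally, by (2.4) and (2.9),

$$\int_{\tilde A}e^{\Sigma x}\,dx=\int_A\prod_i\nu_i^2e^{-\nu_iw_i}\,dz^+dw=\sum_S\operatorname{vol}(K_S)\prod_{i\in S}\nu_i\le e^{\zeta/R}V(K).$$

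This proves the first inequality in (2.8).

*Lower bound.* Put $R'=R-r$ and $z'=\max(z,-R')$ coordinatewise, and let

$$I=\int_{O+R'\mathbf 1}e^{-\Sigma z'}\,q(dz).$$

By (2.6) for the set $O$ and Fubini's theorem,

$$(2R')^de^{-\zeta}\le\int_{[-R',R']^d}e^{-\Sigma u}q(O+u)\,du\le I.$$

If $z\in O+R'\mathbf 1$ and $x\in A\cap[-r,r]^d$, then $u=z'-x$ lies in $[-R,R]^d$ and $z\in A+u$. The second inequality in (2.6) therefore gives

$$(2R)^de^{2\zeta}q(A)^{1/(1-\tau)}\ge\int_{[-R,R]^d}e^{-\Sigma u}q(A+u)\,du\ge I\int_{A\cap[-r,r]^d}e^{\Sigma x}\,dx.$$

The part of $A$ where all $w_i\le r-r_0$ lies in $[-r,r]^d$. By (2.4), the last integral is at least

$$\sum_S\operatorname{vol}(K_S)\Big(\int_0^{r-r_0}e^{-w}dw\Big)^{|S|}\Big(\int_0^{r-r_0}we^{-w}dw\Big)^{N-|S|}\ge e^{-o(N)}V(K).$$

Since $R'/R\to1$, the second inequality in (2.8) follows. ∎

### 2.4 From step functions to general classes

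**Lemma 2.3.** *Fix $r_0>0$, and let $N=o(n)$. Let $F\subset C[0,1]$ be a compact convex set containing $0$, possibly depending on $\epsilon$. Suppose that every function in $\lambda F$ has norm at most $r_0N$ and oscillation at most $\beta$ on each $J_i$. Then*

$$|\log Q_\epsilon(F)-\log\mathcal W(\lambda F)|\le4\beta+o(N).$$

*Proof.* We may assume that $\theta=\beta/N\le2r_0$. Put $K=\{(f(i/N)/\eta)_{i\le N}:f\in F\}\subset[-r_0,r_0]^N$. Then

$$\{Z\in A_K-\theta\mathbf 1\}\subset\{\|X-f\|\le\epsilon\text{ for some }f\in F\}\subset\{Z\in A_K+\theta\mathbf 1\}.$$

Proposition 2.1 gives $0\le\log q(A_K)=O(N)$. The same proposition, (2.6) and the symmetry of $X$ then yield

$$|\log Q_\epsilon(F)-\log V(K)|\le2\beta+o(N).$$

Let $F'$ be the class of step functions whose vectors of values lie in $NK$. Two evaluation points in the same block contribute zero volume to (1.2), so $\mathcal W(F')=V(K)$. Each of $F'$ and $\lambda F$ lies in the $\beta$-neighborhood of the other. By (2.5), $|\log V(K)-\log\mathcal W(\lambda F)|\le2\beta$. ∎

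*Proof of Theorem 2.1.* For (i), apply Lemma 2.3 to $F/\lambda$ with $N$ fixed, and let $\epsilon\to0$. Since $F$ is equicontinuous, $\beta$ can be made arbitrarily small by choosing $N$ large.

For (ii), we may assume $p<\infty$, because $\mathcal D_\infty(M)\subset\mathcal D_2(M)$. Fix $\delta\in(0,1)$, the corresponding $L$, and $p_1\in(1,p)$.

Let $f\in\mathcal D_p(Lk^2)$ and $D>0$. Splitting $f'$ according to whether $|f'|\le Dk^2$ gives $f=f_1+f_2$, where

$$f_1\in\mathcal D_\infty(Dk^2),\qquad f_2\in\mathcal D_{p_1}\big(D^{1-p/p_1}L^{p/p_1}k^2\big).$$

By (2.1), for a large constant $D$ the second class is covered by at most $e^{\delta k/2}$ balls of radius $\delta k$. For a large constant $D'$, the first class is then covered by at most $e^{\delta k/2}$ balls of radius $D'k$ centered in that class. It follows that, for some constant $L'$, the set $\lambda F_\epsilon$ is covered by at most $e^{2\delta k}$ translates of the closed symmetric convex set

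$$\mathcal L=\{f\in C[0,1]:\ \|f\|\le L'k,\ \ |f(t)-f(s)|\le L'k^2|t-s|+2\delta k\text{ for all }s,t\}.$$

Put $F^0=F_\epsilon\cap\lambda^{-1}\mathcal L$. Each nonempty piece $G=F_\epsilon\cap(g+\lambda^{-1}\mathcal L)$ of the covering satisfies $\frac12G+\frac12(-G)\subset F^0$. By (T1) and symmetry, $Q_\epsilon(G)\le Q_\epsilon(F^0)$. The Brunn–Minkowski inequality, applied to each volume in (1.2), similarly gives $\mathcal W(\lambda G)\le\mathcal W(\lambda F^0)$. Summing over the pieces,

$$1\le\frac{Q_\epsilon(F_\epsilon)}{Q_\epsilon(F^0)}\le e^{2\delta k},\qquad1\le\frac{\mathcal W(\lambda F_\epsilon)}{\mathcal W(\lambda F^0)}\le e^{2\delta k}.$$

Lemma 2.3 applies to $F^0$ with $N=\lceil L'k/\delta\rceil$, $r_0=1$ and $\beta=3\delta k$. Hence

$$|\log Q_\epsilon(F_\epsilon)-\log\mathcal W(\lambda F_\epsilon)|\le14\delta k+o(k).$$

As $\delta$ is arbitrary, the proof is complete. ∎

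## 3 Examples

We use an elementary fact about power series. If $b_j>0$ and $b_j^{1/j}\sim b\,j^{-\theta}$ with $b,\theta>0$, then

$$\log\sum_{j\ge0}b_jx^j\sim\frac\theta e\,(bx)^{1/\theta},\qquad x\to\infty.\tag{3.1}$$

Indeed, $(bx/j^\theta)^j$ is largest near $j=(bx)^{1/\theta}/e$, and for large $x$ the terms with $j\ge(4bx)^{1/\theta}$ are at most $2^{-j}$.

### 3.1 Drifts bounded in $L^p$

For $1<p\le\infty$, let $\alpha=1/p$. With the convention $0^0=1$, put

$$c_p=2\left(\frac{\Gamma(1+\alpha)\,\Gamma(2-\alpha)}{\alpha^\alpha(2-\alpha)^{2-\alpha}}\right)^{1/2}.$$

**Theorem 3.1.** *Let $H\in(0,1)$, $1<p\le\infty$ and $M=M(\epsilon)>0$. Put*

$$k=\sqrt{\frac{\kappa M}H}\;\epsilon^{-\frac{1+H}{2H}},\qquad Q=\sup_a\frac{\mathbb P(\|y\|\le\epsilon)}{\mathbb P(\|X\|\le\epsilon)},$$

*where $a$ ranges over all measurable processes with $\|a\|_{L^p}\le M$ almost surely.*

*(i) If $k\to\infty$ and $M=o(\epsilon^{1-1/H})$, then $\log Q\sim c_pk$. This includes every fixed $M>0$.*

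*(ii) If $k$ is constant, then*

$$Q\to\sum_{j\ge0}\frac{\big(k^2\,\Gamma(1+\alpha)\Gamma(2-\alpha)\big)^j}{\Gamma(1+\alpha j)\,\Gamma(1+(2-\alpha)j)}.\tag{3.2}$$

*For $p=\infty$ this limit is $\cosh k$.*

*Proof.* We have $Q=Q_\epsilon(\mathcal D_p(M))$ and $\lambda\mathcal D_p(M)=\mathcal D_p(k^2/2)$.

Let $0=t_0<t_1<\dots<t_j\le1$ and $g_i=t_i-t_{i-1}$. By Hölder's inequality and linear interpolation, the vectors $(f(t_1),\dots,f(t_j))$ with $f\in\mathcal D_p(k^2/2)$ are exactly those $x$ for which

$$\big\|\big(g_i^{\alpha-1}(x_i-x_{i-1})\big)_{i\le j}\big\|_{\ell^p}\le k^2/2,\qquad x_0=0.$$

This set has volume

$$\frac{(k^2\,\Gamma(1+\alpha))^j}{\Gamma(1+\alpha j)}\prod_ig_i^{1-\alpha}.$$

By Dirichlet's formula, the product integrates over $\{g_i\ge0,\ \sum g_i\le1\}$ to $\Gamma(2-\alpha)^j/\Gamma(1+(2-\alpha)j)$. So $\mathcal W(\mathcal D_p(k^2/2))$ is the series in (3.2), and Theorem 2.1(i) proves (ii).

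By Stirling's formula, the $j$-th root of the coefficient of $k^{2j}$ is asymptotic to $(ec_p/2)^2j^{-2}$. By (3.1), the logarithm of the series is asymptotic to $c_pk$. The condition $M=o(\epsilon^{1-1/H})$ is equivalent to $k=o(n)$, and the covering condition holds with a single translate. Theorem 2.1(ii) now proves (i). ∎

**Example 3.1.** For Brownian motion, $\kappa=\pi^2/8$. Drifts with $|a|\le M$, for fixed $M$, can therefore multiply the small ball probability by

$$\exp\Big\{\Big(\frac\pi2+o(1)\Big)\sqrt M\,\epsilon^{-3/2}\Big\},$$

and by no more.

**Remark 3.1.** The size $\epsilon^{1-1/H}$ in (i) is the threshold for the drift that appears in [2, Section 2.4]. For $p=2$, where $c_2=2\sqrt\pi\,3^{-3/4}$, the theorem describes the extreme lower tail of the fractional analogue of the taut string energy of [13]. We have $c_p\to2$ as $p\downarrow1$, but we do not treat the endpoint $p=1$.

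### 3.2 The best coupling of two fractional Brownian motions

Let $H_2\in(0,1)$, $s=H_2+\frac32$ and $Y_t=\int_0^tB^{H_2}_u\,du$. Write the Mandelbrot–Van Ness representation as

$$B^{H_2}_t=c\int_{\mathbb R}\big((t-u)_+^{H_2-1/2}-(-u)_+^{H_2-1/2}\big)\,dB_u,$$

where $B$ is a two-sided Brownian motion and $c>0$ is the normalizing constant. Splitting the integral at $u=0$ gives $Y=Y^0+Y^1$, where

$$Y^0_t=\frac c{H_2+1/2}\int_0^t(t-u)^{H_2+1/2}\,dB_u.$$

The summands are independent, and both are self-similar with index $s-\frac12$. Let $\mathcal K,\mathcal K^0,\mathcal K^1$ be the Cameron–Martin unit balls of $Y,Y^0,Y^1$ on $[0,1]$. Then $\mathcal K^0\subset\mathcal K\subset\mathcal K^0+\mathcal K^1$.

Let $\mu_Y$ be the law of $Y$ and $\phi_Y$ its small ball function. By the estimate of Li and Linde [11] for integrated processes, followed by (T5),

$$\phi_Y(r)=O\big(r^{-1/(s-1/2)}\big),\qquad\log\mathcal N(\mathcal K,r)\le Cr^{-1/s}.\tag{3.3}$$

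Finally, put

$$D_j(T)=\int_{0<t_1<\dots<t_j<T}\sqrt{\det\big(\mathbb E\,Y^0_{t_i}Y^0_{t_l}\big)_{i,l\le j}}\;dt.$$

**Lemma 3.1.** *The limit $\Delta=\lim_{j\to\infty}D_j(j)^{1/j}$ exists in $(0,\infty)$. As $x\to\infty$,*

$$\log\mathcal W(x\mathcal K)\sim\Lambda\,x^{1/(s+1)},\qquad\Lambda=\frac{s+1}e\big(\sqrt{2\pi e}\,\Delta\big)^{1/(s+1)}.$$

*Proof.* Given $B$ up to time $T$, the process $Y^0_{T+\cdot}$ is a known function plus an independent copy of $Y^0$. Taking Schur complements gives $D_{i+j}(T+T')\ge D_i(T)D_j(T')$. By Fekete's lemma, $\Delta$ exists in $(0,\infty]$.

The values of $\mathcal K^0$ at $j$ points form an ellipsoid. Its volume is the square root of the covariance determinant times the volume $v_j$ of the Euclidean unit ball. By self-similarity,

$$\mathcal W(x\mathcal K^0)=1+\sum_{j\ge1}x^j\,v_j\,j^{-(s+1/2)j}D_j(j),\qquad v_j^{1/j}\sim\sqrt{2\pi e/j}.\tag{3.4}$$

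Put $k=x^{1/(s+1)}$. By (3.3), $x\mathcal K$ is covered by $e^{Ck}$ balls of radius $k$. So (2.5) with $F=\{0\}$ gives $\mathcal W(x\mathcal K)\le e^{Ck}$. Taking $k=j$ and keeping only the $j$-th term of (3.4) shows that $\Delta<\infty$. Now (3.1) gives the asserted asymptotics for $\mathcal K^0$.

It remains to discard $\mathcal K^1$. The process $Y^1$ is infinitely differentiable in mean square on $(0,\infty)$. By self-similarity and the Cauchy–Schwarz inequality, every $f\in\mathcal K^1$ satisfies $|f^{(i)}(t)|\le Ct^{H_2+1-i}$ for $0\le i\le3$. Thus the functions $u\mapsto f(u^3)$ and their first three derivatives are uniformly bounded. The Kolmogorov–Tikhomirov estimate [6] for such classes gives $\log\mathcal N(\mathcal K^1,r)\le Cr^{-1/3}$. By (2.5), for every $\delta>0$,

$$0\le\log\mathcal W(x\mathcal K)-\log\mathcal W(x\mathcal K^0)\le C(k^s/\delta)^{1/3}+2\delta k.$$

Since $s<3$ and $\delta$ is arbitrary, the difference is $o(k)$. ∎

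**Theorem 3.2.** *Let $H,H_2\in(0,1)$ and $y_t=B^H_t+\int_0^tB^{H_2}_u\,du$. For each $\epsilon$, take the supremum over all couplings of $B^H$ and $B^{H_2}$, Gaussian or not. Then, as $\epsilon\to0$,*

$$\log\sup\frac{\mathbb P(\|y\|\le\epsilon)}{\mathbb P(\|B^H\|\le\epsilon)}\sim\frac{2H_2+5}{2e}\left(\frac{\sqrt{\pi e}\;\Delta\,\kappa^{3/2}}H\right)^{\frac2{2H_2+5}}\epsilon^{-\frac{2H+3}{H(2H_2+5)}}.$$

*Proof.* Put $\rho=\sqrt{2\kappa n}$ and $k=(\lambda\rho)^{1/(s+1)}$. The right-hand side equals $\Lambda k$. Since $k$ is of order $n^{(H+3/2)/(H_2+5/2)}$, we have $k\to\infty$ and $k=o(n)$.

We first check the covering condition. The derivatives of the functions in $\mathcal K$ form the Cameron–Martin unit ball of $B^{H_2}$. By (1.1) and (T5), its entropy at radius $r$ is at most $Cr^{-1/(s-1)}$. Hence $2\lambda\rho\mathcal K=2k^{s+1}\mathcal K$ is covered by $\exp(CL^{-1/(s-1)}k)$ translates of $\mathcal D_\infty(Lk^2)$, for every $L$.

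Fix $\delta\in(0,\frac12)$ and set

$$\sigma=\delta k/\lambda=\delta\rho k^{-s},\qquad E_\pm=(1\pm\delta)\rho\mathcal K+(\epsilon\pm\sigma)U.$$

Then $\sigma=o(\epsilon)$. Also $\sigma\ge k^{1/2-s}$ for small $\epsilon$, so (3.3) gives $\phi_Y(\sigma)=O(k)=o(n)$. Apply Theorem 2.1(ii) at the radii $\epsilon\pm\sigma$, where the value of $\lambda$ changes by a factor $1+o(1)$. With Lemma 3.1 and (2.2), it gives

$$\big|\log\mu(E_\pm)+\phi(\epsilon)-\Lambda k\big|\le C\delta k+o(k).\tag{3.5}$$

*Upper bound.* Under any coupling, (T4) yields

$$\mathbb P(\|X+Y\|\le\epsilon)\le\mu(E_+)+\mathbb P\big(Y\notin(1+\delta)\rho\mathcal K+\sigma U\big)\le\mu(E_+)+e^{-(1+\delta)^2\kappa n+o(n)}.$$

For small $\epsilon$, this is at most $2\mu(E_+)$.

*Lower bound.* For $x\in E_-$, choose measurably $f_x\in(1-\delta)\rho\mathcal K$ with $\|x+f_x\|\le\epsilon-\sigma$. By (T2) and (3.5), for small $\epsilon$ and all $x\in E_-$,

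$$\mu_Y(f_x+\sigma U)\ge e^{-(1-\delta)^2\kappa n-\phi_Y(\sigma)}\ge\mu(E_-).\tag{3.6}$$

Consider the measure

$$P_0(dx,dz)=\mathbf 1_{E_-}(x)\,\mu(dx)\,\mu_Y(dz\mid f_x+\sigma U).$$

Its first marginal is at most $\mu$. By (3.6), its second marginal is at most $\mu_Y$. The two remainders each have mass $1-\mu(E_-)$. Adding their product, divided by this mass, extends $P_0$ to a coupling of $X$ and $Y$, and hence of $X$ and $B^{H_2}=Y'$.

The measure $P_0$ is concentrated on $\{\|x+z\|\le\epsilon\}$. Under this coupling, therefore, $\mathbb P(\|X+Y\|\le\epsilon)\ge\mu(E_-)$.

Combine the two bounds with (3.5) and let $\delta\to0$. ∎

**Example 3.2.** If $X$ and $a$ are both Brownian motions, the leading term $-\pi^2/(8\epsilon^2)$ is corrected, under the best coupling, by a positive term of exact order $\epsilon^{-4/3}$.

### 3.3 Adapted drifts

The optimal drift in Theorem 3.1 is allowed to see the whole path. The next bound shows that this matters.

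**Proposition 3.1.** *Fix $H\in(0,1)$ and $M>0$. For small $\epsilon$, every drift with $|a|\le M$ that is progressively measurable for the filtration of $X$ satisfies*

$$\log\frac{\mathbb P(\|y\|\le\epsilon)}{\mathbb P(\|X\|\le\epsilon)}\le CM\,\epsilon^{-\max(1,\frac1{2H})}.$$

*Proof.* Extend $a$ by zero outside $[0,1]$. Let $\varrho$ be a smooth probability density supported in $[0,1]$, and put

$$g=a*\big(n\varrho(n\,\cdot)\big),\qquad h_t=\int_0^tg_u\,du.$$

The process $h$ is adapted, and $\|h-\int_0^{\cdot}a\|\le M/n$. The function $g$ is supported in $[0,2]$, with $|g|\le M$ and $|g'|\le CMn$. By (2.3),

$$|h|_\mu\le b:=CM\max(1,n^{H-1/2}).$$

Girsanov's theorem for fractional Brownian motion [5] provides a probability $\tilde{\mathbb P}$ under which $X+h$ has law $\mu$. The density $d\mathbb P/d\tilde{\mathbb P}$ is the stochastic exponential of a continuous $\tilde{\mathbb P}$-martingale with total quadratic variation $|h|_\mu^2\le b^2$. For $0<t<1$, its $L^{1/t}(\tilde{\mathbb P})$ norm is therefore at most $e^{b^2/(2t)}$. By Hölder's inequality,

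$$\mathbb P(\|y\|\le\epsilon)\le\mathbb P(\|X+h\|\le\epsilon+M/n)\le\exp\Big\{-(1-t)\,\phi(\epsilon+M/n)+\frac{b^2}{2t}\Big\}.$$

Take $t=b/\sqrt n$, which tends to $0$, and use (2.2). The logarithm of the ratio is at most $C\lambda M/n+Cb\sqrt n$, which gives the claim. ∎

**Remark 3.2.** For every $H\in(0,1)$, we have $\max(1,\frac1{2H})<\frac{1+H}{2H}$. Adapted bounded drifts thus achieve a vanishing fraction of the logarithmic gain in Theorem 3.1. We do not claim that the exponent in Proposition 3.1 is optimal.

## 4 Application to the conditioned process

The translation rule of Lemma 2.2 also describes how a conditioned path approaches the boundary of the strip. This gives a probabilistic meaning to $\lambda$.

**Corollary 4.1.** *Let $H\in(0,1)$ and fix $N$. Conditionally on $\|X\|\le\epsilon$, the $2N$ variables*

$$\frac\lambda N\Big(\epsilon-\max_{J_i}(\pm X)\Big),\qquad1\le i\le N,$$

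*converge in law, as $\epsilon\to0$, to independent standard exponential variables. Under the same conditioning, the first times at which $X$ attains its maximum and its minimum converge in law to independent uniform variables on $[0,1]$.*

*Proof.* These variables are the coordinates of $-Z$. For fixed $N$ we have $\zeta\to0$. For every $x\in[0,\infty)^{2N}$, (2.6) with $A=O$ gives

$$\mathbb P\big(-Z\ge x\ \big|\ \|X\|\le\epsilon\big)=q(O-x)\to e^{-\Sigma x}.$$

This proves the first claim. The limit has no ties, so the indices of the blocks containing the maximum and the minimum are asymptotically independent and uniform on $\{1,\dots,N\}$. Since $N$ is arbitrary, the second claim follows. ∎
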